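# The Label Complexity of Separable Region-Based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In region-based active learning, a separate hypothesis is learned on each cell of a fixed partition. When every region is separable, Cortes et al. [2019] bound the number of labels per region by the cube of a logarithm. We determine how far this bound can be improved. For the zero-one loss and finite hypothesis sets, we give the minimax label complexity up to absolute constants, as a function of the mass, hypothesis set size and disagreement coefficient of each region. The result assumes that no region has negligible mass and that the other two parameters are not too small. For example, take $n\le 1/\epsilon$ regions of equal mass, a fixed bound $\theta\ge16$ on the disagreement coefficients, and $\lceil 1/\epsilon\rceil$ hypotheses per region. Then error $\epsilon$ costs $\Theta\big(n\ln\frac1\epsilon\,\ln(n\ln\frac1\epsilon)\big)$ labels. The lower bound holds even with membership queries and a known marginal. The upper bound is attained on-line, using a new subroutine that also tolerates noise. Finally, we show that label complexity is not additive over regions: there is a noise-free problem for which $n$ copies cost $\Omega(n\ln n)$ times as many labels as one.

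## 1 Introduction

A hypothesis set that fits the data poorly as a whole may fit it perfectly on each part of the input space. This matters in active learning, where separable problems can be solved with exponentially fewer labels than noisy ones. Cortes et al. [2019] built on this observation with ORIWAL, which runs an importance-weighted active learner [Beygelzimer et al., 2009] in each of $n$ fixed regions. In the separable case, their Theorem 2 bounds the number of labels by

$$\sum_{k=1}^n O\big(\ln^3(T_k|\mathcal H_k|\,n/\delta)\big).\tag{1}$$

Here $T_k$ is the number of points processed in region $k$, $\mathcal H_k$ is its hypothesis set, and the dependence on the disagreement coefficient is suppressed. The $n$ inside the logarithm comes from a union bound.

How many of these logarithms are needed? And can a region really become more expensive because other, unrelated regions must also be learned?

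We answer both questions for the zero-one loss. Suppose that region $k$ has mass $p_k$, at most $N_k$ hypotheses, and disagreement coefficient at most $\theta_k$. Put $J_k=\ln(np_k/\epsilon)$ and number the regions so that $\theta_kJ_k$ is non-increasing. Under condition (A) of Section 2, the minimax number of labels needed for error $\epsilon$ in the separable case is, up to absolute constants,

$$\Phi=\sum_{k=1}^n\theta_k\Big(\frac{\ln N_k}{\ln\theta_k}+J_k\,t_k\Big),\qquad t_k=\min\big\{\ln(k\ln N_k),\ \ln N_k,\ J_k\big\}.\tag{2}$$

The cost of a region thus depends on its *rank* $k$ as well as on its own parameters. For equal masses, a fixed $\theta_k=\theta\ge 16$, $N_k=\lceil1/\epsilon\rceil$ and small $\epsilon$, the number of labels per region compares as follows.

| | $n=1$ | $n=\lfloor 1/\epsilon\rfloor$ |
|---|---|---|
| Bound (1) | $O(\ln^3\frac1\epsilon)$ | $O(\ln^3\frac1\epsilon)$ |
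| CAL in each region | $O(\ln^2\frac1\epsilon)$ | $O(\ln^2\frac1\epsilon)$ |
| Minimax (this paper) | $\Theta(\ln\frac1\epsilon\,\ln\ln\frac1\epsilon)$ | $\Theta(\ln^2\frac1\epsilon)$ |

The closest earlier upper bound is the one in the second row. The CAL algorithm [Cohn et al., 1994], analyzed through the disagreement coefficient [Hanneke, 2007, 2014], uses $O(\theta\ln N\ln\frac1\epsilon)$ labels in one region. It therefore already improves on (1) for separable classification. Formula (2) shows that the order of this bound is optimal when regions are numerous and the last two terms of the minimum are comparable, and that it can be improved when regions are few.

Several other guarantees use different parameters. Hegedüs [1995] bounds the cost of exact learning by $O(\frac{s}{\ln s}\ln N)$, where $s$ is the extended teaching dimension. The first term of (2) has the same form. Hanneke and Yang [2015] give distribution-free minimax bounds in terms of the star number. Tosh and Dasgupta [2017] obtain a bound additive in $\ln N$ and $\ln\frac1\epsilon$ in terms of an average splitting index, but their conversion from the ordinary splitting index loses a factor $\ln\frac1\epsilon$. Price and Zhou [2023] compete with the optimal learner within a factor $O(\ln N)$ when the marginal is known. Hanneke [2025] determines the noise-dependent leading term of the agnostic problem, which vanishes in our setting. Cortes et al. [2020] study partitions chosen adaptively. To our knowledge, no earlier work gives a lower bound that grows faster than linearly in the number of regions.

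In query complexity, it is known that $n$ instances of a problem can cost $n\ln n$ times as much as one. Blais and Brody [2019] prove this for total Boolean functions, and Feige et al. [1994] show related logarithmic overheads for noisy queries. Our lower bound uses the same mechanism, namely that each instance must be solved with high confidence. We apply it across regions and, at the same time, across the scales within a region. The direct sums of Hanneke et al. [2024] are a different construction, in which every example contains one input from each problem.

Section 2 fixes the model. Section 3 describes our single-region subroutine. Section 4 states the matching bounds, and Section 5 gives the example of non-additivity. All proofs are in the appendices.

## 2 Preliminaries

**Definitions.** The input space is a disjoint union $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_n$, and labels lie in $\{-1,+1\}$. Examples are drawn i.i.d. from a distribution $\mathcal D$, with $p_k=\mathbb P(\mathcal X_k)$. We write $R(h)=\mathbb P(h(x)\ne y)$, and $R_k(h)$ for the same probability conditioned on $\mathcal X_k$, so that $R=\sum_kp_kR_k$. Region $k$ has a finite hypothesis set $\mathcal H_k$, whose best element $h_k^*$ has error $R_k^*$. The set $\mathcal H_{[n]}$ consists of the classifiers that follow a member of $\mathcal H_k$ on each $\mathcal X_k$. An instance is *separable* if all $R_k^*$ are zero.

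Within one region, and under its conditional distribution, let $B(h,r)$ be the set of hypotheses that disagree with $h$ with probability at most $r$. Let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ disagree. The *disagreement coefficient* is at most $\theta$ if
$$\mathbb P\big(\mathrm{DIS}(B(h^*,r))\big)\le\theta r\quad\text{for all } r\ge 0.$$
This is the definition of Cortes et al. [2019], specialized to the zero-one loss.

**Learning scenario.** The learner is given $\epsilon$, the regions, the sets $\mathcal H_k$, the masses $p_k$, and bounds $\theta_k$ on the disagreement coefficients. We consider two kinds of randomized learners.

- An *on-line* learner sees one unlabeled point at a time, decides at once whether to request its label, and returns a member of $\mathcal H_{[n]}$.
- An *unrestricted* learner also knows the marginal distribution, may request the label of any point, and may return any classifier.

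Fix $\epsilon$ and $(p_k,\theta_k,N_k)_{k\le n}$, with integers $N_k\ge3$. For either kind of learner, the *minimax label complexity* $\Lambda$ is the least $m$ with the following property. Some learner, on every separable instance with these masses and coefficient bounds and with $|\mathcal H_k|\le N_k$, requests at most $m$ labels and returns $\hat h$ with $R(\hat h)\le\epsilon$ with probability at least $2/3$.

We define $J_k$, the order of the regions, $t_k$ and $\Phi$ as in (2). The minimax theorems assume that, for every $k$,

$$\theta_k\ge16,\qquad \ln N_k\ge C_0\ln^2(\theta_kJ_k),\qquad J_k\ge C_0\ln(\theta_k\ln N_k),\tag{A}$$

where $C_0$ is a sufficiently large absolute constant. The last inequality says that $p_k$ exceeds its share $\epsilon/n$ of the error by a polynomial in $\theta_k\ln N_k$. Condition (A) implies $\ln N_k\ge C_0$ and $J_k\ge C_0$. It holds, for instance, for equal masses, fixed $\theta\ge16$, $N_k=\lceil\epsilon^{-d}\rceil$ with fixed $d>0$, and all small $\epsilon$. In the theorems and proofs, all implied constants are absolute.

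## 3 The AUDIT Algorithm

This section concerns a single region, which need not be separable. We write $R^*$ for its best-in-class error.

CAL spends about $\theta\ln N$ labels each time it halves the error. AUDIT (Algorithm 1) replaces most of these labels by the votes of a weighted majority [Littlestone and Warmuth, 1994]. It requests a label whenever the vote is contested. Lopsided votes are checked only at random, as in label-efficient prediction [Helmbold and Panizza, 1997].

A check that contradicts a lopsided vote is called a *surprise*. If a batch produces few surprises, its votes are accurate enough to prune the hypothesis set. If it produces many, the batch is repeated with more checks. Each surprise reduces the total weight by a power of $\theta$, which limits the cost of these repetitions.

> **Algorithm 1** AUDIT$(\mathcal H,\theta,\delta,L)$, where $|\mathcal H|\le N$
>
> Let $\gamma=\theta^{-1/2}$, $\;c=\lceil2\ln(8N(L+1)/\delta)\rceil$ and $g(i)=\ln(2(i+2)^2/\delta)$.
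> Set $V\leftarrow\mathcal H$, $\;w(h)\leftarrow1$ for all $h$, and $\sigma\leftarrow0$.
>
> **For** stages $j=0,\dots,L$:
>
> 1. Set $\sigma_j\leftarrow\sigma$ and $u_j\leftarrow g(\sigma_j)+2^{j-L}c/\ln\theta$.
> 2. Set $u\leftarrow u_j+\sigma-\sigma_j$ and $\alpha\leftarrow\min\{1,u/c\}$.
> 3. Read a batch of $2^jc$ points, one at a time. For each point $x\in\mathrm{DIS}(V)$:
>    - Let $\hat y$ be the $w$-weighted majority label of $x$ over $V$. Call $x$ *contested* if the other label has at least a fraction $\gamma$ of the weight of $V$, and *lopsided* otherwise.
>    - Request $y$ with probability $1$ if $x$ is contested, and with probability $\alpha$ if it is lopsided.
>    - If $y$ is not requested, set $\tilde y\leftarrow\hat y$.
>    - If $y$ is requested, set $\tilde y\leftarrow y$ and multiply $w(h)$ by $\gamma$ for every $h$ with $h(x)\ne y$. If also $x$ is lopsided and $y\ne\hat y$, set $\sigma\leftarrow\sigma+1$.
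> 4. If $\alpha<1$ and the batch had more than $u$ surprises, reject it and go to step 2.
> 5. Let $\tilde E(h)$ count the points of the accepted batch in $\mathrm{DIS}(V)$ with $h(x)\ne\tilde y$. Keep only those $h\in V$ with $\sqrt{\tilde E(h)}\le\min_{f\in V}\sqrt{\tilde E(f)}+6\sqrt c$.
>
> **Return** any $\hat h\in V$.

**Theorem 1.** *Let $N\ge3$, $\theta\ge16$, $0<\delta\le1/2$, and let $L\ge1$ be an integer. Let $\mathcal D$ be any distribution with disagreement coefficient at most $\theta$. AUDIT reads at most $T=O(2^Lc\ln\ln\theta)$ points. There is an event $G$ of probability at least $1-\delta$ on which*
$$R(\hat h)\le R^*+24\sqrt{R^*2^{-L}}+144\cdot2^{-L}.$$
*The number $\tau$ of requested labels satisfies*
$$\mathbb E[\tau 1_G]=O\Big(\theta\Big[R^*T+\frac{\ln N}{\ln\theta}+L\ln\frac{\ln N}{\delta}\Big]\Big).$$
*If $R^*=0$, then on $G$ only $O(2^Lc)$ points are read.*

The term $\theta R^*T$ is the same as in Theorem 1 of Cortes et al. [2019]. The gain is in the remaining terms, where the number of scales $L$ multiplies only $\ln\ln N+\ln\frac1\delta$.

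## 4 Region-Based Active Learning

### 4.1 The RAUDIT Algorithm

For separable instances, RAUDIT allocates *confidence* among the regions according to their rank. Let
$$\delta_k=\tfrac1{100}\max\{k^{-2},e^{-J_k}\},\qquad L_k=\lceil\log_2(14400\,e^{J_k})\rceil .$$
Each incoming point is passed to the subroutine of its region, chosen as follows.

- If $\delta_k\ge1/N_k$, the subroutine is AUDIT$(\mathcal H_k,\theta_k,\delta_k,L_k)$.
- If $\delta_k<1/N_k$, the subroutine is CAL, run on $\lceil100e^{J_k}(1+\ln N_k)\rceil$ points. CAL requests a label exactly when the hypotheses consistent with the earlier labels disagree, and it returns a consistent hypothesis.

RAUDIT stops after $C_1(n/\epsilon)\max_k\ln N_k$ points or $C_1\Phi$ labels, whichever comes first, where $C_1$ is a large absolute constant. It returns the regional outputs, using an arbitrary hypothesis wherever a subroutine has not finished.

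### 4.2 Theoretical Analysis

**Theorem 2 (upper bound).** *Assume (A). On every separable instance, RAUDIT reads $O((n/\epsilon)\max_k\ln N_k)$ points and requests $O(\Phi)$ labels. With probability at least $2/3$, it returns $\hat h\in\mathcal H_{[n]}$ with $R(\hat h)\le\epsilon$.*

**Theorem 3 (lower bound).** *Assume (A). Every unrestricted learner that achieves error at most $\epsilon$ with probability at least $2/3$ on all separable instances with parameters $(p_k,\theta_k,N_k)_{k\le n}$ needs a budget of $\Omega(\Phi)$ labels.*

Thus $\Lambda=\Theta(\Phi)$ for both kinds of learners. When the regions have the same parameters, at least half of the numbers $t_k$ are within a constant factor of the largest one, $t_n$. This gives the following form.

**Corollary 4.** *Assume (A), with $p_k=1/n$, $\theta_k=\theta$ and $N_k=N$. Then*
$$\Lambda=\Theta\Big(n\theta\Big[\frac{\ln N}{\ln\theta}+\ln\frac1\epsilon\cdot\ln\min\Big\{n\ln N,\ N,\ \frac1\epsilon\Big\}\Big]\Big).$$

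### 4.3 Discussion

The three terms in $t_k$ correspond to three ways of controlling failures.

1. The learner can make it unlikely that any region fails. This costs $\theta_k\ln(k\ln N_k)$ labels per scale.
2. It can eliminate every bad hypothesis outright, as CAL does. This costs $\theta_k\ln N_k$ labels per scale.
3. It can accept failures in a few regions, provided their expected contribution to the error is small. This costs $\theta_kJ_k$ labels per scale.

Theorem 3 says that the cheapest of the three, chosen region by region, cannot be beaten by more than a constant factor. Even the $\ln\ln N$ in the first option is necessary, already for one region. A target can deviate from the prevailing vote at many scales independently, and the learner must catch all of these deviations.

The optimal label bound does not require a long stream. When all $\mathcal H_k$ have size $N$, RAUDIT reads $O(\ln|\mathcal H_{[n]}|/\epsilon)$ points, which is the usual passive sample bound for $\mathcal H_{[n]}$.

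## 5 Label Complexity Is Not Additive

Corollary 4 compares worst cases over families of problems. The next result exhibits the effect on copies of a single problem.

**Theorem 5.** *For every sufficiently large $n$, there are a finite input space with a fixed marginal and a set of at most $n^2$ hypotheses, with disagreement coefficient at most $16$ at every target, such that the following hold in the separable case.*

1. *The target can be identified exactly with $O(\ln n)$ labels, with probability at least $0.99$.*
2. *On $n$ disjoint copies of equal mass, every unrestricted learner needs $\Omega(n\ln^2n)$ labels to achieve error at most $1/n$ with probability at least $2/3$.*

The overhead $\ln n$ is the largest possible. If a target can be identified with $m$ labels with probability $2/3$, then $O(\ln n)$ independent runs per region and a plurality vote identify all $n$ targets with probability $2/3$, using $O(nm\ln n)$ labels.

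## 6 Conclusion

Under condition (A), formula (2) is the optimal replacement for the separable guarantee (1) for the zero-one loss. Since this loss is covered by the framework of Cortes et al. [2019], no guarantee of their generality can do better in these parameters. In particular, the dependence on $\ln n$ cannot be removed in general.

Our upper bounds are specific to the zero-one loss and use known bounds on the disagreement coefficients. We have not determined the minimax rate outside (A), and we do not claim that the noise term of Theorem 1 is optimal.

## A Analysis of AUDIT

We use the following form of the Chernoff bound. If $X$ is binomial, then
$$\mathbb P\big(|\sqrt X-\sqrt{\mathbb EX}|>\sqrt c\big)\le2e^{-c}.\tag{3}$$
It follows from the relative-entropy form, because $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$.

After a rejected batch, $u$ more than doubles, and a batch with $u\ge c$ is always accepted. Since $u_j\ge\max\{1,2^{j-L}c/\ln\theta\}$, stage $j$ has at most
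$$\min\{2+\log_2c,\ \ L-j+2+\log_2\ln\theta\}\tag{4}$$
batches. Hence at most $T_j=\sum_{i<j}(L-i+2+\log_2\ln\theta)2^ic$ points are read before stage $j$. Put $T=T_{L+1}$. Then $T=\Theta(2^Lc\ln\ln\theta)$ and $\sum_{j\le L}T_j=O(T)$.

**Lemma 6.** *Let $\bar\sigma=4\ln N/\ln\theta$. Consider a time at which $h^*\in V$, and let $\kappa$ be the number of points read so far on which $h^*$ errs. Then $\sigma\le\bar\sigma+2\kappa$, and at most $\theta(\bar\sigma+\kappa)$ points have been contested.*

*Proof.* The total weight of $V$ starts at no more than $N$, never increases, and is at least $w(h^*)\ge\gamma^\kappa$. A contested point multiplies it by at most $1-\gamma(1-\gamma)\le e^{-\gamma/2}$. A surprise multiplies it by at most $2\gamma\le\sqrt\gamma$, since $\gamma\le1/4$. If $m$ points have been contested, then
$$\frac{m}{2\sqrt\theta}+\frac{\sigma\ln\theta}4\le\ln N+\frac{\kappa\ln\theta}2 .$$
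Both claims follow, using $\ln\theta\le\sqrt\theta$ for the second. ∎

**Lemma 7.** *With probability at least $1-\delta/2$, every accepted batch contains at most $4c$ points of $\mathrm{DIS}(V)$ with $\tilde y\ne y$.*

*Proof.* In round $s$, let $e_s=\alpha$ if $x_s$ is lopsided and $y_s\ne\hat y_s$, and let $e_s=0$ otherwise. Let $Z_s$ indicate a surprise. Given the past and $(x_s,y_s)$, the variable $Z_s$ is Bernoulli with mean $e_s$. The conditional mean of $\exp(e_s/2-Z_s)$ is therefore
$$\exp(e_s/2)\big(1-(1-e^{-1})e_s\big)\le1.$$

For each $i\ge0$, the product of these factors, started just after the $i$-th surprise, is a nonnegative supermartingale. For $i=0$ we start at the first round. Apply Ville's maximal inequality at level $e^{g(i)}$, and note that $\sum_ie^{-g(i)}\le\delta/2$. With probability at least $1-\delta/2$, for every $i$ and every interval $I$ of rounds starting just after the $i$-th surprise,
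$$\sum_{s\in I}e_s\le2\sum_{s\in I}Z_s+2g(i).$$

If an accepted batch has $\alpha=1$, all its labels $\tilde y$ are correct. Otherwise it has at most $u$ surprises. Let $i$ be the number of surprises before it. Since $g$ is $1$-Lipschitz, $g(i)\le g(\sigma_j)+i-\sigma_j\le u$. Extending the batch backwards to just after the $i$-th surprise adds no surprises, so the $e_s$ in the batch sum to at most $4u$. Each point with $\tilde y\ne y$ contributes $\alpha=u/c$ to this sum. ∎

*Proof of Theorem 1.* For a batch in stage $j$, write $D=\mathrm{DIS}(V)$ and $R^D(h)=\mathbb P(x\in D,\ h(x)\ne y)$. Let $E(h)$ count the points of the batch in $D$ with $h(x)\neq y$. Given the history before the batch, $E(h)$ is binomial with mean $2^jcR^D(h)$. By (3) and (4),
$$\Big|\sqrt{E(h)}-\sqrt{2^jcR^D(h)}\Big|\le\sqrt c$$
holds for all batches and all $h$, except with probability at most $2N(L+1)(2+\log_2c)e^{-c}\le\delta/2$. Let $G$ be the intersection of this event with that of Lemma 7. On $G$, every accepted batch satisfies
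$$\Big|\sqrt{\tilde E(h)}-\sqrt{2^jcR^D(h)}\Big|\le3\sqrt c\quad\text{for all }h\in V.\tag{5}$$

*Error.* Call stage $j$ *sound* if, at its start, $h^*\in V\subseteq B(h^*,3R^*+576\cdot2^{-j})$. Stage $0$ is sound. Suppose that stage $j$ is sound and $G$ holds. For $h\in V$ we have $R(h)-R^*=R^D(h)-R^D(h^*)$, so $h^*$ minimizes $R^D$ over $V$. By (5), $h^*$ survives step 5, and every survivor satisfies $\sqrt{R^D(h)}\le\sqrt{R^D(h^*)}+12\cdot2^{-j/2}$. Squaring gives
$$R(h)-R^*\le24\sqrt{R^*2^{-j}}+144\cdot2^{-j}\le R^*+288\cdot2^{-j}.$$
The hypotheses $h$ and $h^*$ disagree with probability at most $R(h)+R^*$, so the next stage is sound. Thus all stages are sound on $G$, and $j=L$ gives the error bound.

*Labels.* It suffices to bound the expected number of labels requested in sound stages. Let $\kappa_j$ and $\kappa$ count the errors of $h^*$ among the first $\lfloor T_j\rfloor$ and $\lfloor T\rfloor$ points of the stream. Then $\mathbb E[\kappa+\sum_j\kappa_j]=O(R^*T)$. By Lemma 6, contested points in sound stages account for at most $\theta(\bar\sigma+\kappa)$ labels.

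Given the history before a batch in a sound stage $j$, the expected number of requests at lopsided points of that batch is at most
$$\alpha\,2^jc\;\theta\,(3R^*+576\cdot2^{-j})\le3\theta R^*2^jc+576\,\theta u.$$
Over all batches, the first terms sum to at most $3\theta R^*T$. Within a stage, the values of $u$ sum to at most twice the last one. The last one is at most $u_j$ plus the number of surprises in the stage. In a sound stage, Lemma 6 gives $g(\sigma_j)\le g(\bar\sigma)+2\kappa_j$. The sum of $u$ over all batches of sound stages is therefore at most
$$2(L+1)g(\bar\sigma)+4\sum_j\kappa_j+\frac{4c}{\ln\theta}+2(\bar\sigma+2\kappa).$$
We have $g(\bar\sigma)=O(\ln(\ln N/\delta))$ and $c/\ln\theta=O(\bar\sigma+L\,g(\bar\sigma))$. Taking expectations proves the label bound.

*Points.* If $R^*=0$, then on $G$ there are at most $\bar\sigma\le2c/\ln\theta$ surprises in total. After $L-j+1$ rejections in stage $j$ we have $u\ge2c/\ln\theta$, so the next batch is accepted. The number of points is at most $\sum_j(L-j+2)2^jc=O(2^Lc)$. ∎

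## B Analysis of RAUDIT

*Proof of Theorem 2.* We first analyze the subroutines as if they ran to completion on an infinite stream, and impose the two stopping rules afterwards. Put $r_k=e^{-J_k}/100$, so that $\sum_kp_kr_k=\epsilon/100$.

*Regions running CAL.* After $i\ge1$ points of region $k$, let $\rho_i$ be the largest regional error of a consistent hypothesis. Then $\mathbb P(\rho_i>r)\le N_ke^{-ri}$, and integration gives $\mathbb E\rho_i\le(1+\ln N_k)/i$. The output therefore has expected regional error at most $r_k$.

Point $i+1$ is labeled with probability at most $\min\{1,\theta_k(1+\ln N_k)/i\}$. Summing over $i$ gives $O(\theta_kJ_k\ln N_k)$ expected labels. The condition $\delta_k<1/N_k$ means that $\ln N_k<\ln100+\min\{2\ln k,J_k\}$. Hence $\ln N_k=O(t_k)$, and the cost is $O(\theta_kJ_kt_k)$.

*Regions running AUDIT.* Let $G_k$ be the event of Theorem 1. On $G_k$, the regional error is at most $144\cdot2^{-L_k}\le r_k$. By (A), $\ln\ln N_k\le t_k$. Also,
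$$\ln(1/\delta_k)\le\min\{\ln N_k,\ \ln100+2\ln k,\ \ln100+J_k\}=O(t_k).$$
By Theorem 1, the labels requested on $G_k$ contribute $O(\theta_k(\ln N_k/\ln\theta_k+J_kt_k))$ in expectation. Moreover $c=O(\ln N_k)$, because $\delta_k\ge1/N_k$ and $L_k+1\le N_k$.

We account for failures in two ways. Let $\mathcal F$ be the event that $G_k$ fails in some AUDIT region with $\delta_k=1/(100k^2)$. Then $\mathbb P(\mathcal F)<0.02$. In every other AUDIT region, $\delta_k=r_k$. There, failure of $G_k$ adds at most $r_k$ to the expected regional error. It adds at most
$$r_k\cdot O(e^{J_k}\ln N_k\ln\ln\theta_k)=O(\theta_k\ln N_k/\ln\theta_k)$$
to the expected number of labels.

*Stopping rules.* CAL, and AUDIT on $G_k$, need $O(e^{J_k}\ln N_k)$ points. The number of points of the finite stream that fall in $\mathcal X_k$ is binomial, with mean at least $\frac12C_1e^{J_k}\ln N_k$. For large $C_1$, the Chernoff bound shows that it falls short with probability at most $r_k$.

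Without the label cap, we thus have $\mathbb E[R(\hat h)1_{\mathcal F^c}]\le3\sum_kp_kr_k=0.03\epsilon$ and $\mathbb E[\tau1_{\mathcal F^c}]=O(\Phi)$. For large $C_1$, Markov's inequality shows that the probability of reaching the cap outside $\mathcal F$ is at most $0.1$. The total failure probability is at most $0.02+0.03+0.1<1/3$. ∎

## C Lower Bounds

In each construction we draw the target at random. By averaging over the learner's coins, it suffices to consider deterministic learners. For such a learner, a given transcript occurs exactly when the target agrees with all the answers in it. Consequently, parts of the target that lie on disjoint sets and are independent under the prior remain independent given the transcript.

### C.1 Sparse codes

We use random sparse set systems, familiar from integrality gaps for set cover. For finite sets $P\subseteq Q$, write $\pi(P,Q)=q^{-|P|}(1-1/q)^{|Q\setminus P|}$.

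**Lemma 8.** *Let $q\ge4$ and $M\ge q^{20}$ be integers, and let $U=\lceil24q\ln M\rceil$. There are sets $A_1,\dots,A_M\subseteq[U]$, called codewords, with two properties.*

1. *For all $i\ne j$, $\;|A_i|\ge U/(2q)$ and $|A_i\triangle A_j|\ge U/(2q)$.*
2. *If $P\subseteq Q\subseteq[U]$ and $\pi(P,Q)\ge M^{-1/2}$, then the fraction of indices $i$ with $A_i\cap Q=P$ lies between $\pi(P,Q)/2$ and $2\pi(P,Q)$.*

*Proof.* Put each element in each set independently with probability $1/q$. Each cardinality in (1) is binomial with mean at least $U/q$. It is too small with probability at most $e^{-U/(8q)}\le M^{-3}$, so (1) fails with probability at most $1/M$.

Each count in (2) is binomial with mean at least $\sqrt M$. It leaves the required range with probability at most $2e^{-\sqrt M/8}$. There are $3^U$ pairs $(P,Q)$. Since $M\ge2^{40}$ and $q\le M^{1/20}$,
$$\ln(2\cdot3^U)\le30q\ln M\le\sqrt M/16.$$
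Thus (2) fails with probability at most $e^{-\sqrt M/16}$. The two failure probabilities sum to less than one. ∎

From now on $q_k=\lfloor\theta_k/4\rfloor$, so that $\max\{4,\theta_k/5\}\le q_k\le\theta_k/4$.

### C.2 The cost of identifying a codeword

**Lemma 9.** *Under (A), $\Lambda=\Omega\big(\sum_k\theta_k\ln N_k/\ln\theta_k\big)$.*

*Proof.* Let region $k$ be the ground set of Lemma 8 with $q=q_k$ and $M=N_k$, with the uniform conditional distribution. Condition (A) ensures $M\ge q^{20}$. Each hypothesis is positive exactly on one codeword. Distinct hypotheses are at distance at least $1/(2q)$, so the disagreement coefficient is at most $2q\le\theta_k$. Draw the regional targets uniformly and independently. Put $a_k=q_k\ln N_k/\ln q_k\ge80$ and $A=\sum_ka_k$. Consider a learner that requests at most $A/200$ labels, $m_k$ of them in region $k$.

In region $k$, let $Q$ be the set of points queried so far, $P$ the positive ones, and $\pi=\pi(P,Q)$. Call the region *open* while $\pi\ge M^{-1/4}$. In an open region $\pi/q\ge M^{-1/2}$. By Lemma 8, a new query there is positive with conditional probability at most $(2\pi/q)/(\pi/2)=4/q$.

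A positive answer increases $\ln(1/\pi)$ by $\ln q$, and a negative answer increases it by at most $2/q$. The expected increase per query in an open region is thus at most $6(\ln q)/q$. By Markov's inequality, region $k$ ceases to be open with probability at most $24\,\mathbb E[m_k]/a_k$.

If the region is open at the end, its target is uniform over at least $M^{3/4}/2\ge100$ codewords. At most one of them is at distance less than $1/(4q)$ from the output. Hence
$$\mathbb E\sum_ka_k\,1\big[R_k(\hat h)<1/(4q_k)\big]\le\frac{24A}{200}+\frac A{100}=0.13A.$$
With probability at least $0.74$, the regions with $R_k(\hat h)\ge1/(4q_k)$ therefore have $\sum a_k\ge A/2$. By (A), each of them contributes at least
$$\frac{p_k}{4q_k}=\frac\epsilon n\cdot\frac{e^{J_k}}{4q_k}\ge\frac\epsilon n\,a_k$$
to the error. In that case $R(\hat h)\ge\epsilon A/(2n)>\epsilon$. ∎

### C.3 The cost of ruling out codewords

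A *block* with parameters $(q,M)$ is a copy of the ground set of Lemma 8, with its mass spread uniformly. A *bundle* consists of $b$ disjoint blocks with the same parameters. It has $1+bM$ admissible labelings. One is *blank*, meaning negative everywhere. Each of the others is positive exactly on one codeword of one block. Under our prior, bundles are independent. Each is blank with probability $1/2$ and is otherwise uniform over its non-blank labelings.

**Lemma 10.** *Consider finitely many disjoint bundles, with all labels outside them fixed. Suppose that bundle $i$ has parameters $(b_i,q_i,M_i)$ and that each of its blocks has mass at least $\mu_i$. Let $0<z_i\le\frac12\ln M_i$, and put*
$$v_i=b_iq_iz_i,\qquad F=\sum_iv_i,\qquad\eta_i=\min\Big\{1,\frac{\mu_i}{8q_i\epsilon}\Big\}.$$
*If $v_i/F\le10^{-4}e^{-z_i}\eta_i$ for all $i$, then any learner requesting at most $F/32$ labels has $R(\hat h)>\epsilon$ with probability at least $0.98$.*

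*Proof.* Call $v_i$ the value of bundle $i$. The bundles that receive more than $v_i/4$ queries have total value at most $F/8$. The total value of the blank bundles has mean $F/2$ and variance $\sum_iv_i^2/4\le10^{-4}F^2/4$. By Chebyshev's inequality, it is at least $3F/8$ with probability at least $0.998$.

Let $I$ be the set of bundles that receive at most $v_i/4$ queries, all answered negatively. The set $I$ is determined by the transcript, and its value is at least $F/4$ with probability at least $0.998$. Fix such a transcript. It also fixes $\hat h$.

For $i\in I$, at least half of the blocks received at most $q_iz_i/2$ queries. If $Q$ is the set queried in one of these blocks, then
$$\pi(\emptyset,Q)\ge e^{-2|Q|/q_i}\ge e^{-z_i}\ge M_i^{-1/2}.$$
By Lemma 8, at least a fraction $e^{-z_i}/2$ of the codewords avoid $Q$. So at least a fraction $e^{-z_i}/4$ of the non-blank labelings are consistent with the transcript. The bundle is then non-blank with posterior probability at least $e^{-z_i}/8$. It is blank with posterior probability at least $1/2$.

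Let $Y_i$ indicate that $\hat h$ errs on mass at least $\mu_i/(4q_i)$ in bundle $i$. If $\hat h$ is positive on at least that much mass of the bundle, then $Y_i=1$ whenever the bundle is blank. Otherwise $Y_i=1$ whenever it is non-blank, since a codeword has mass at least $\mu_i/(2q_i)$. In both cases $Y_i$ has posterior mean at least $e^{-z_i}/8$.

Given the transcript, $Y=\sum_{i\in I}\eta_iY_i$ is a sum of independent variables in $[0,1]$. Its mean is at least $\sum_{i\in I}10^4v_i/(8F)>300$, and its variance is at most its mean. By Chebyshev's inequality, $Y\ge1$ with probability at least $0.99$. Finally, $R(\hat h)\ge2\epsilon Y$. ∎

We assemble bundles into a *layered region* with parameters $(q,M,S,b)$. It has $Sb$ blocks, the $j$-th of conditional mass $2^{-j}$ for $j=1,\dots,Sb$. One extra point, always negative, carries the remaining mass. The blocks are grouped into $S$ bundles of $b$ blocks each. The hypothesis set consists of all $(1+bM)^S$ combinations of admissible labelings.

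A layered region has disagreement coefficient at most $4q$ at every target. Indeed, two hypotheses that differ on block $j$ are at distance at least $2^{-j}/(2q)$. Hence $\mathrm{DIS}(B(h,r))$ lies in the blocks with $2^{-j}\le2qr$, whose total conditional mass is at most $4qr$.

**Lemma 11.** *Let $s_k=\min\{\ln N_k,J_k\}$ and $t_k'=\min\{\ln(ks_k),\ln N_k,J_k\}$. Under (A), $\Lambda=\Omega\big(\sum_k\theta_kJ_kt_k'\big)$.*

*Proof.* We drop the subscript $k$ when discussing region $k$. Make it a layered region with
$$q=\lfloor\theta/4\rfloor,\qquad S=\lceil s^{1/4}/k\rceil,\qquad b=\lfloor J/(2S)\rfloor,\qquad M=\lfloor N^{1/(2S)}\rfloor,$$
and give each of its bundles $z=t'/10$. Recall that $s\ge C_0$. We have
$$S\le2s^{1/4},\qquad \frac{J}{4S}\le b\le\frac J{2S},\qquad kS\ge\max\{k,s^{1/4}\}\ge(ks)^{1/5}.$$

*The instance is admissible.* By (A),
$$\ln M\ge\frac{\ln N}{3S}\ge\frac{(\ln N)^{3/4}}6\ge20\ln(\theta J).$$
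Thus $M\ge q^{20}$ and $M>b$. The number of hypotheses is at most $M^{2S}\le N$, and the disagreement coefficient is at most $4q\le\theta$.

*The hypotheses of Lemma 10 hold.* Every block has mass at least $p_k2^{-J/2}$, so we may take $\mu=(\epsilon/n)e^{J/2}$. If $S=1$, then $z\le(\ln N)/10\le\frac12\ln M$. If $S>1$, then $k<s^{1/4}$, and so $z\le\frac18\ln J\le\frac12\ln M$.

The value $v=bqz$ of a bundle satisfies
$$\frac{\theta Jt'}{200S}\le v\le\frac{\theta Jt'}{80S}.$$
Hence $F\ge\frac1{200}\sum_l\theta_lJ_lt_l'$. Every $t_l'$ is at least $1$, and the numbers $\theta_lJ_l\ge200$ are non-increasing. It follows that $F\ge k\theta_kJ_k/200$ and $F\ge n$.

The first of these bounds gives
$$\frac vF\le\frac{2.5\,t'}{kS}\le\frac{2.5\ln(ks)}{(ks)^{1/5}}\le10^{-4}(ks)^{-1/10}\le10^{-4}e^{-z},$$
where the third inequality holds because $ks\ge C_0$. The second bound, together with $J\ge C_0\ln\theta$, gives
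$$\frac vF\le\frac{\theta J^2}n\le10^{-4}e^{-J/10}\,\frac{e^{J/2}}{2\theta n}\le10^{-4}e^{-z}\frac{\mu}{8q\epsilon}.$$
Lemma 10 now yields $\Lambda>F/32\ge\frac1{6400}\sum_k\theta_kJ_kt_k'$. ∎

### C.4 Proofs of the theorems

*Proof of Theorem 3.* By Lemmas 9 and 11, it suffices to show that, for every $k$,
$$J_kt_k\le4J_kt_k'+4\ln N_k/\ln\theta_k.$$
If $\ln N_k\le J_k^4$, then $s_k\ge(\ln N_k)^{1/4}$, and so $t_k\le4t_k'$. Otherwise, we use $t_k\le t_k'+\ln\ln N_k$ together with
$$J_k\ln\ln N_k\le(\ln N_k)^{1/4}\ln\ln N_k\le4\sqrt{\ln N_k}\le\frac{4\ln N_k}{\ln\theta_k}.$$
The last inequality follows from (A). ∎

*Proof of Theorem 5.* Take the layered region with $q=4$, $M=n$, $S=1$ and $b=\lfloor\frac12\ln n\rfloor$. It has $1+bn\le n^2$ hypotheses and disagreement coefficient at most $16$.

To learn one copy, request $40$ independent uniform points in each block. If all answers are negative, return the blank labeling. Otherwise, request all $U=O(\ln n)$ points of the block containing a positive answer, which determines the target. A codeword occupies at least $1/8$ of its block, so the failure probability is at most $(7/8)^{40}<0.01$. The number of labels is at most $40b+U=O(\ln n)$.

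For $n$ copies, apply Lemma 10 with $\epsilon=1/n$, $\mu_i=n^{-3/2}$ and $z_i=\frac14\ln n$. Then $\eta_i=n^{-1/2}/32$. For large $n$,
$$\frac{v_i}F=\frac1n\le10^{-4}\,\frac{n^{-3/4}}{32}=10^{-4}e^{-z_i}\eta_i.$$
A successful learner therefore needs more than $F/32=nb\ln n/32=\Omega(n\ln^2n)$ labels. ∎
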